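\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\title{Logarithmic Sobolev inequalities for Gaussian distributions on non-compact symmetric spaces of any rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Logarithmic Sobolev inequalities on symmetric spaces}
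\institute{}
\maketitle

\begin{abstract}
We study the Gaussian distribution with dispersion $\sigma$ on an irreducible symmetric space of non-compact type, scaled to have minimal sectional curvature $-1$. Let $N$ be the rank, $m$ the largest root multiplicity and $t=N\sigma^2$ the 't~Hooft parameter. The Bakry--\'Emery criterion gives a logarithmic Sobolev inequality only below a fixed threshold in $t$. We prove one for every such space and every $\sigma$, with constant at most $Ce^{Cm\sigma^2}\sigma^2(1+t^2)$, where $C$ is absolute. When $m\sigma^2$ is bounded, we show that the order $\sigma^2(1+t^2)$ is optimal. For bounded $\sigma$, this determines the order of the constant for positive definite matrices and for the Siegel domain at every rank, and shows that the Langevin diffusion started at the centre mixes in polynomial time. The main step is an entropy inequality for random frames of eigenvectors, which we obtain from the Lutwak--Zhang inequality of convex geometry and a counterpart of it on quadrics.
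\end{abstract}

\section{Gaussian distributions and the logarithmic Sobolev inequality}

Much of the usefulness of the Gaussian distribution on $\R^N$ comes from the fact that its concentration, and the rate at which a diffusion relaxes to it, do not depend on $N$. Both properties follow from the logarithmic Sobolev inequality of Gross \cite{Gr75}. On a simply connected symmetric space $M$ of non-positive curvature, the \textbf{Gaussian distribution} with centre $o$ and dispersion $\sigma$ is \cite{Sa18}
\begin{align}
\mu=\frac{1}{Z(\sigma)}\exp\Big(-\frac{d(o,\cdot)^2}{2\sigma^2}\Big)\vol ,
\end{align}
where $Z(\sigma)$ is the \textbf{partition function}. We ask what becomes of Gross' inequality when the rank $N$ of $M$ is large.

\begin{defi}
Write $\Ent_\mu(F)=\int F\log F\,d\mu-\int F\,d\mu\,\log\int F\,d\mu$. The \textbf{logarithmic Sobolev constant} $\CLS$ and the \textbf{Poincar\'e constant} $\CP$ of $\mu$ are the smallest numbers such that, for all smooth compactly supported $f$,
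\begin{align}
\Ent_\mu(f^2)\le 2\CLS\int|\nabla f|^2d\mu,\qquad \Var_\mu(f)\le \CP\int|\nabla f|^2d\mu .
\end{align}
\end{defi}

Motivated by the statistics of large covariance matrices, Heuveline, Said and Mostajeran \cite{HSM21a,HSM21b} studied $Z(\sigma)$ in the \textbf{large $N$ limit}, in which the \textbf{'t~Hooft parameter} $t=N\sigma^2$ is fixed, and asked for a description covering all irreducible symmetric spaces. Related results are found in \cite{Fo20,SHM22,ST20}, and Said \cite{Sa25} has given a variational formula for the limit in all classical families. These works concern the eigenvalues, whose limiting distribution solves a saddle-point equation. The eigenvalue law is strongly log-concave and has logarithmic Sobolev constant at most $\sigma^2$, as for the classical ensembles \cite{CL20}.

The distribution on $M$ itself is a different matter, because it also involves the eigenvectors. The negative Ricci curvature is of order $N$ and the convexity of the potential is $\sigma^{-2}$, so their ratio is of order $t$. For real positive definite matrices, the Bakry--\'Emery criterion \cite{BE85} gives $\CLS\le\sigma^2/(1-t/4)$ if $t<4$, and nothing otherwise. A theorem of Wang \cite{Wa09} shows that $\CLS$ is always finite, but does not identify its dependence on $N$. We will prove that it grows only quadratically in $t$, and that this law is universal.

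\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $M$ be an irreducible symmetric space of non-compact type whose minimal sectional curvature is $-1$, or the cone of real, complex or quaternionic positive definite matrices of size at least $2$ with the affine-invariant metric. Let $N$ be its rank and $m$ its largest root multiplicity. Then, for all $\sigma>0$ and with $t=N\sigma^2$,
\begin{align}\label{eq:main}
c\,\sigma^2\Big(1+\frac{t^2}{1+\sigma^2}\Big)\le \CP\le \CLS\le Ce^{Cm\sigma^2}\sigma^2(1+t^2).
\end{align}
In particular, if $m\sigma^2\le s_0$, then $\CLS$ is of order $\sigma^2(1+t^2)$, with constants depending only on $s_0$.
\end{theorem}

We have $m\le8$ except for the spaces of $\mathrm{SO}(p,q)$, $\mathrm{SU}(p,q)$ and $\mathrm{Sp}(p,q)$, where $m$ grows like $|q-p|$. The condition $m\sigma^2\le s_0$ therefore covers the large $N$ limit of every classical family, at every $t$ and every fixed ratio $q/p$. For positive definite matrices and the Siegel domain it also covers fixed $\sigma$, where $\CLS$ is of order $N^2$. An exponential factor in \eqref{eq:main} cannot be avoided in general (Example \ref{ex:hyp}). On a product of symmetric spaces, $\CLS$ is the largest of the constants of the factors.

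\begin{cor}\label{cor:main}
Let $M$ be as in Theorem \ref{thm:main} and $m\sigma^2\le s_0$. There is $\tau\le C(s_0)\sigma^2(1+t^2)$ such that the following hold.
\begin{enumerate}
\item For $0<\varepsilon<1/2$, the Langevin diffusion of $\mu$ started at $o$ is within $\varepsilon$ of $\mu$ in total variation after time $\tau\log(\dim M/\varepsilon)$.
\item Every $1$-Lipschitz $f$ satisfies $\mu(f-\int f\,d\mu\ge r)\le e^{-r^2/2\tau}$ for $r>0$.
\item If $q$ is a smooth positive probability density on $M$ and $\Phi=\log q+d(o,\cdot)^2/2\sigma^2$, then
\[
0\le \log Z(\sigma)+\int\Phi\,q\,d\!\vol\le\frac{\tau}{2}\int|\nabla\Phi|^2q\,d\!\vol .
\]
\end{enumerate}
\end{cor}

The last statement is a stability result on the whole of $M$: a density that nearly solves the stationarity equation $\nabla\Phi=0$ has nearly the correct free energy, whether or not it is rotation invariant.

The exponent $2$ has a simple interpretation. For large $t$, the log-eigenvalues fill an interval of length about $t$, and two eigenvectors rotate into each other easily only if their log-eigenvalues are at bounded distance. The eigenvectors thus form a chain of about $t$ blocks, along which entropy has to diffuse. As in the martingale method of Lu and Yau \cite{LY93}, we reveal one eigenvector at a time. We then move it along the chain by cosine transforms, whose composition rule is an instance of the factorization of intertwining operators \cite{KS71}. The Lutwak--Zhang inequality \cite{LZ97} bounds the cost of each move. Other entropy inequalities on spheres are proved in \cite{CS24,CLL04}, and affine isoperimetric inequalities on flag manifolds are studied in \cite{DPP19}.

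\section{Polar coordinates and the classical spaces}\label{sec:polar}

From now on, $c$ and $C$ denote positive absolute constants. Rescaling the metric and $\sigma$ by a bounded factor only changes the constants in \eqref{eq:main}, and we do so freely.

Write $M=G/K$ with $K$ connected. Let $\mathfrak a\cong\R^N$ be a Cartan subspace and $K_{\mathfrak a}$ its centralizer in $K$. We identify the positive roots $\alpha$, of multiplicity $m_\alpha$, with vectors in $\mathfrak a$, and put $\varrho=\sum_\alpha m_\alpha\alpha$. There is an orthogonal decomposition $\Lie(K)=\Lie(K_{\mathfrak a})\oplus\bigoplus_\alpha\mathfrak k_\alpha$. In \textbf{polar coordinates} $(x,g)\mapsto g\exp(x)\cdot o$, the Gaussian distribution is the image of $\nu\otimes dg$, where $dg$ is normalized Haar measure and
\begin{align}\label{eq:nu}
\nu(dx)\propto e^{-|x|^2/2\sigma^2}\prod_\alpha\sinh^{m_\alpha}\alpha(x)\,dx
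\end{align}
on the positive Weyl chamber \cite{He78}. A function on $M$ becomes a function $f(x,g)$ that is right $K_{\mathfrak a}$-invariant, and
\begin{align}\label{eq:grad}
|\nabla f|^2=|\nabla_xf|^2+\sum_\alpha\frac{|D_\alpha f|^2}{\sinh^2\alpha(x)} .
\end{align}
Here $D_\alpha f$ collects the left-invariant derivatives along an orthonormal basis of $\mathfrak k_\alpha$. The density \eqref{eq:nu} vanishes on the walls, so for an affine vector field $v$,
\begin{align}\label{eq:ibp}
\sigma^{-2}\,\E_\nu\langle v,x\rangle=\E_\nu\Big[\operatorname{div}v+\sum_\alpha m_\alpha\alpha(v)\coth\alpha(x)\Big].
\end{align}
Taking $v=x$ and using $1\le a\coth a\le1+a$ gives
\begin{align}\label{eq:moment}
\sigma^2\dim M\le\E_\nu|x|^2\le2\sigma^2\dim M+\sigma^4|\varrho|^2 .
\end{align}

Let $\F\in\{\R,\mathbb C,\mathbb H\}$ have real dimension $\beta$, and let $\langle\cdot,\cdot\rangle$ be the standard Hermitian product on $\F^n$. Apart from finitely many exceptional spaces, we have to consider the following two kinds of space \cite{He78}.
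\begin{enumerate}
\item The \textbf{cones} of positive definite $N\times N$ matrices over $\F$. Here $K$ is the identity component of the unitary group of $\F^N$, and $e_1,\dots,e_N$ is the standard basis. The roots are $x_i-x_j$, with multiplicity $\beta$. We put $n_0=0$. The irreducible spaces of $\mathrm{SL}(N,\F)$ are factors of the cones and inherit their upper bound.
\item The \textbf{spaces of forms}. Here $G$ is the identity component of the group preserving $B(u,v)=\langle Ju,v\rangle$ on $\F^n$. The map $J$ is an isometry with $J^2=\pm1$, which is $\F$-linear or, for $\F=\mathbb C$, possibly conjugate-linear. This gives $\mathrm{SO}(p,q)$, $\mathrm{U}(p,q)$, $\mathrm{Sp}(p,q)$, $\mathrm{SO}(n,\mathbb C)$, $\mathrm{SO}^*(2n)$, $\mathrm{Sp}(2N,\mathbb C)$ and, for the Siegel domain, $\mathrm{Sp}(2N,\R)$. The group $K$ is the identity component of the group of unitary maps commuting with $J$. Fix a maximal orthonormal family $e_1,\dots,e_N,Je_1,\dots,Je_N$. Its orthogonal complement has dimension $n_0=n-2N$, and $|B(v,v)|=|v|^2$ there. The roots are $x_i\pm x_j$, $x_i$ and $2x_i$, with multiplicities $\beta$, $\beta n_0$ and at most $3$.
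\end{enumerate}
We scale the metric so that $|x|^2=\sum x_i^2$. The metric on $\Lie(K)$ is then $\re\operatorname{tr}(X^*Y)$ for cones, and half of this for spaces of forms.

For $S\subset\{1,\dots,N\}$, let $K_S$ be the identity component of the subgroup fixing all $e_i$ with $i\notin S$. Its roots are those involving only the $x_i$ with $i\in S$. Let $U_S\subset K_S$ be the identity component of the unitary group of $\spn(e_i:i\in S)$, extended so as to commute with $J$. Its roots are the $x_i-x_j$ with $i,j\in S$. For cones, $U_S=K_S$. Each of these groups is a product of at most two groups $\mathrm{SO}(q)$, $\mathrm U(q)$ or $\mathrm{Sp}(q)$ with $q\ge|S|$.

For $l\in S$, the quotients $U_S/U_{S\setminus l}$ and $K_S/K_{S\setminus l}$ are the orbits of $e_l$. Each is a sphere, a product of two spheres or a Stiefel manifold of orthonormal pairs (or a component of one). In the quotient metric they have
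\begin{align}\label{eq:orbit}
\Ric\ge0,\qquad \text{diameter}\le C,\qquad\text{dimension}\le\beta(2|S|+n_0).
\end{align}

We will use the following standard facts, for which \cite{BGL14} is a general reference.
\begin{itemize}
\item[(F1)] If $\Ric+\nabla^2V\ge\kappa>0$ on a complete manifold, then $e^{-V}\vol$, normalized, has $\CLS\le1/\kappa$. A Euclidean probability measure $\pi$ with density $e^{-|y|^2/2\sigma^2}$ times a log-concave function has $\CLS\le\sigma^2$. It also satisfies $\int e^{d(y,\Omega)^2/4\sigma^2}d\pi\le1/\pi(\Omega)$ for every Borel set $\Omega$ \cite{Le01}.
\item[(F2)] Haar measure on $\mathrm{SO}(q)$, $\mathrm U(q)$ and $\mathrm{Sp}(q)$ has $\CLS\le C/q$ in the Hilbert--Schmidt metric \cite{Me19}. Hence $U_S$ and $K_S$ have $\CLS\le C/|S|$.
\item[(F3)] We have $\CP\le\CLS$. The squared $2$-Wasserstein distance to the reference measure is at most $2\CLS$ times the relative entropy \cite{OV00}. Rothaus' lemma states that $\Ent(f^2)\le\Ent((f-\E f)^2)+2\Var(f)$.
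\item[(F4)] If $\cH(\pi)$ is the entropy of $\pi$ relative to a probability measure $\omega$, then $\int\log\varphi\,d\pi\le\cH(\pi)+\log\int\varphi\,d\omega$ for $\varphi>0$.
\end{itemize}

\section{Cosine transforms on spheres and quadrics}

In this section $\omega$ is the invariant probability measure, and $\cH$ and $\|\cdot\|_p$ are taken with respect to it. The functions $\varphi,\chi$ are positive and continuous. On the unit sphere of $\F^q$, $q\ge2$, the \textbf{cosine transform} $T_\lambda$ is the Markov operator with kernel proportional to $|\langle\xi,\eta\rangle|^\lambda$.

\begin{prop}[Lutwak and Zhang \cite{LZ97}]\label{prop:LZ}
If $\lambda\ge1$ or $\lambda=0$, and $1/p=1+\lambda/(\beta q)$, then $\int\chi\,T_\lambda\varphi\,d\omega\ge\|\chi\|_p\|\varphi\|_p$.
\end{prop}

The case $\lambda=0$ is trivial, and \cite{LZ97} treats $\F=\R$. The other two fields follow, because $|\langle\xi,\eta\rangle|^\lambda$ is proportional to the average of $|\re\langle\xi,\eta\zeta\rangle|^\lambda$ over unit scalars $\zeta$.

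We will use such inequalities in entropy form. Suppose that a Markov operator $T$ satisfies $\int\chi\,T\varphi\,d\omega\ge e^{-b}\|\chi\|_p\|\varphi\|_p$. Taking $\chi=1/T\varphi$ and applying (F4) to $\chi^p$ and $\varphi^p$ gives
\begin{align}\label{eq:dual}
\int\log\varphi\,d\pi_2-\int\log T\varphi\,d\pi_1\le b+\frac{\cH(\pi_1)+\cH(\pi_2)}{p}
\end{align}
for all probability measures $\pi_1,\pi_2$.

For spaces of forms we need a similar estimate on the \textbf{quadric} $Q=\{v:|v|=1,\ B(v,v)=0\}$. The exponent need not be optimal, but there must be no additive constant.

\begin{prop}\label{prop:quadric}
Let $k\ge10$ be an integer and $\lambda\ge k$. Let $Q$ be the quadric of a space of forms with rank between $k$ and $2k$ and with $n_0\le k$. Let $T$ be the Markov operator on $Q$ with kernel $\mathcal K(\xi,\eta)=|B(\xi,\eta)|^\lambda/z_\lambda$, where $z_\lambda$ is the normalizing constant. If $\pi$ has a positive continuous density $\rho$, then
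\[
\int\log\varphi\,d\pi-\int\log T\varphi\,d\pi\le C\,\frac{\lambda}{k}\,\cH(\pi).
\]
\end{prop}

The proof transports the two marginals of $\mathcal K\,\omega\otimes\omega$ to $\pi$, as in the shadow construction of Eckstein and Nutz \cite{EN22}. The difficulty lies in the zeros of $\mathcal K$, near which we use a cruder bound.

\begin{proof}
Let $D=\dim Q\le20k$. By \eqref{eq:orbit} and the Bishop--Gromov theorem, a ball in $Q$ of radius $r\le C$ has measure at least $(cr)^D$.

\emph{Step 1: a crude bound.} We show that \eqref{eq:dual} holds with $b=C\lambda$ and $1/p\le C\lambda/k$. Put $l=\lfloor k/2\rfloor$ and
\[
Y=\spn(e_1,\dots,e_l,Je_{l+1},\dots,Je_{2l}).
\]
Then $Y\perp JY$. Let $P$ be the orthogonal projection onto $Y$.

Split $v\in Q$ into components $v^+$, $v^-$ and $v^0$ in $\spn(e_i)$, $\spn(Je_i)$ and their complement. Since $B(v,v)=0$, we have $|v^0|^2\le2|v^+||v^-|$, so one of $|v^\pm|$ is at least $1/2$. Under $\omega$, each of $v^\pm/|v^\pm|$ is uniform on its sphere. The squared length of $l$ of its coordinates has the beta distribution with parameters $\beta l/2$ and $\beta(j-l)/2$, where $j\le2k$ is the rank. Hence
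\begin{align}\label{eq:smallball}
\int|Pv|^{-l/2}d\omega\le C^k .
\end{align}

For a unit vector $\xi\in JY$ we have $B(\xi,v)=\langle J\xi,Pv\rangle$, and $Pv/|Pv|$ is uniform on the unit sphere of $Y$. Apply Proposition \ref{prop:LZ} on that sphere to the conditional expectation of $\varphi(v)|Pv|^\lambda$ given $Pv/|Pv|$. The normalizing constant of this cosine transform is at least $c^\lambda$, because $\lambda\ge k$. Conditional expectation increases $\|\cdot\|_{p_0}$ when $p_0<1$. Writing $\mathbb S$ for the unit sphere of $JY$, we get
\[
\int_{\mathbb S}\int_Q\chi(\xi)\varphi(v)|B(\xi,v)|^\lambda\ \ge\ c^\lambda\,\|\chi\|_{L^{p_0}(\mathbb S)}\,\big\|\varphi\,|Pv|^\lambda\big\|_{p_0},\qquad\frac1{p_0}=1+\frac{\lambda}{2\beta l}.
\]
Put $1/p=1/p_0+2\lambda/l$. By H\"older's inequality and \eqref{eq:smallball}, the right side is at least $e^{-C\lambda}\|\chi\|_{L^p(\mathbb S)}\|\varphi\|_p$. Replace $Y$ by $gY$ and average over $g\in K$. By Jensen's inequality, the average of $\|\chi\|_{L^p(g\mathbb S)}$ is at least $\|\chi\|_p$. Since $z_\lambda\le1$, the claim follows.

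\emph{Step 2: a coupling.} Let $\Pi$ be an optimal coupling of $\omega$ and $\pi$ for the squared geodesic distance, with cost $w^2$. By (F2) and (F3),
\begin{align}\label{eq:T2}
w^2\le C\cH(\pi)/k .
\end{align}
The largest displacement is bounded as in \cite{BJR07}. Let $(\xi,\xi')$ and $(\zeta,\zeta')$ lie in the support of $\Pi$. Put $r=d(\xi,\xi')$, and suppose that $\zeta$ is within $r/10$ of a midpoint of $\xi$ and $\xi'$. Cyclical monotonicity gives
\[
r^2+d(\zeta,\zeta')^2\le(0.6r+d(\zeta,\zeta'))^2+(0.6r)^2,
\]
so $d(\zeta,\zeta')\ge r/5$. Thus $w^2\ge(r/5)^2(cr)^D$, that is, $r\le Cw^{2/(D+2)}$.

Now let $(\xi,\xi',\eta,\eta')$ have law $\mathcal K(\xi,\eta)\Pi(d\xi,d\xi')\Pi(d\eta,d\eta')$, and set
\[
y=B(\xi,\eta),\qquad y'=B(\xi',\eta'),\qquad \ell=d(\xi,\xi')+d(\eta,\eta').
\]
Then $|y'-y|\le\ell$. Each of the pairs $(\xi,\xi')$ and $(\eta,\eta')$ has law $\Pi$ and, by homogeneity, is independent of $|y|$. Integrating over the ball of radius $1/2$ around $J\xi$ shows that $z_\lambda\ge c^\lambda$. Therefore $\E|y|^{-4}=z_{\lambda-4}/z_\lambda\le z_\lambda^{-4/\lambda}\le C$.

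Let $\Omega$ be the event $\ell\le|y|/2$, and let $\varepsilon$ be the probability of its complement. We obtain
\[
\E\frac{\ell^2}{|y|^2}\le Cw^2,\qquad \varepsilon\le16\,\E\frac{\ell^4}{|y|^4}\le C(w^2)^{(D+4)/(D+2)} .
\]
Since $\varepsilon\log(1/\varepsilon)\le(D+4)\,\varepsilon^{(D+2)/(D+4)}$, it follows from \eqref{eq:T2} that
\begin{align}\label{eq:eps}
\varepsilon\le C\cH(\pi)/k,\qquad\varepsilon\log(1/\varepsilon)\le C\cH(\pi).
\end{align}
We have to bound $\E\Psi$, where $\Psi=\log\varphi(\eta')-\log T\varphi(\xi')$.

\emph{Step 3: the event $\Omega$.} Put $\Xi=\Psi+\lambda\log(|y'|/|y|)-\log\rho(\eta')$. Then
\[
\E e^\Xi=\iint\frac{\mathcal K(\xi',\eta')\varphi(\eta')}{T\varphi(\xi')}\,\omega(d\eta')\pi(d\xi')=1,
\]
so $\E[\Xi;\Omega]\le\E[e^\Xi-1;\Omega]\le\varepsilon$. Since $\E[1/\rho(\eta')]=1$, Jensen's inequality on $\Omega^c$ gives $\E[\log\rho(\eta');\Omega]\le\cH(\pi)+\varepsilon\log(1/\varepsilon)$.

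Let $v$ and $v'$ be the initial velocities, viewed in $\F^n$, of minimizing geodesics on $[0,1]$ from $\xi$ to $\xi'$ and from $\eta$ to $\eta'$. Put
\[
X=\re\big[y^{-1}(B(v,\eta)+B(\xi,v'))\big].
\]
Differentiating $\int\mathcal K(\xi,\eta)\,\omega(d\eta)=1$ along $v$, and likewise in the other variable, shows that $\E X=0$. Moreover, $|y'-y-B(v,\eta)-B(\xi,v')|\le C\ell^2$. As $-\log|1+z|\le-\re z+|z|^2$ for $|z|\le1/2$, we have $\log(|y|/|y'|)\le-X+C\ell^2/|y|^2$ on $\Omega$. On $\Omega^c$ we have $|X|\le\ell/|y|\le2\ell^2/|y|^2$. Hence $\E[\log(|y|/|y'|);\Omega]\le Cw^2$, and
\begin{align}\label{eq:good}
\E[\Psi;\Omega]\le\varepsilon+C\lambda w^2+\cH(\pi)+\varepsilon\log(1/\varepsilon).
\end{align}

\emph{Step 4: the event $\Omega^c$.} Suppose $\varepsilon>0$, and let $\pi_1,\pi_2$ be the laws of $\xi',\eta'$ given $\Omega^c$. Since $\varepsilon\pi_i\le\pi$,
\[
\varepsilon\cH(\pi_i)\le\varepsilon\log\frac1\varepsilon+2\varepsilon+\int_{\rho>e^2}\rho\log\rho\,d\omega\le C\cH(\pi).
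\]
Here we used \eqref{eq:eps} and $\rho\log\rho\le2(\rho\log\rho-\rho+1)$ for $\rho>e^2$. Step 1 now gives $\E[\Psi;\Omega^c]\le C\lambda\varepsilon+C(\lambda/k)\cH(\pi)$. Adding \eqref{eq:good} and using \eqref{eq:T2} and \eqref{eq:eps} completes the proof. \qed
\end{proof}

\section{The entropy of a random frame}\label{sec:frame}

Let $F$ be a smooth positive right $K_{\mathfrak a}$-invariant function on $K$. For closed subgroups $A'\subset A$, put
\[
F_A(g)=\int_AF(ga)\,da,\qquad\cH(A/A')=\int_KF\log\frac{F_{A'}}{F_A}\,dg ,
\]
and write $\cH(A)$ when $A'$ is trivial. These quantities are non-negative and homogeneous of degree one in $F$. They satisfy $\cH(K)=\Ent_{dg}(F)$ and the chain rule $\cH(A)=\cH(A/A')+\cH(A')$.

For the rest of this section, $M$ is a cone or a space of forms. Fix an integer $k\ge\max(10,n_0)$. The \textbf{window entropies} are
\begin{align}
E_i=\cH(U_{[i,i+k]}/U_{[i+1,i+k]})+\cH(U_{[i,i+k]}/U_{[i,i+k-1]}).
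\end{align}
Each term is the entropy of a single vector inside the span of $k+1$ consecutive vectors of the frame. Let $I_*$ be the set of the last $\min(N,2k)$ indices.

\begin{prop}\label{prop:frame}
We have
\[
\cH(K)\le C\Big(1+\frac Nk\Big)^2\Big(\cH(K_{I_*})+\sum_{i\le N-2k}E_i\Big).
\]
\end{prop}

To prove this, normalize $F$, let $g$ have density $F$, and put $u_i=ge_i$ and $V_i=\spn(u_1,\dots,u_i)$. Suppose that some random data $\mathcal V$ confine $u_i$ to a sphere or a quadric. We write $\cH(u_i|\mathcal V)$ for the mean entropy of the conditional law of $u_i$ relative to the uniform law there. By convexity, this can only increase when $\mathcal V$ is refined without changing the sphere or quadric.

The densities of single vectors that occur below are invariant under unit scalars, because $F$ is $K_{\mathfrak a}$-invariant. For $\F=\R$, this is seen by changing two signs at once. A function $\psi$ has \textbf{degree} $-s$ if $\psi(v\zeta)=|\zeta|^{-s}\psi(v)$ for all non-zero $\zeta\in\F$. If $\psi$ has degree $-\beta q-\lambda$ on $\F^q$ and $|u|=1$, then
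\begin{align}\label{eq:section}
\int_{u^\perp}\psi(u+y)\,dy=\mathrm{const}\cdot T_\lambda\psi(u).
\end{align}
Indeed, the measure $\psi(v)|\langle u,v\rangle|^\lambda dv$ is invariant under scalars, and the two sides are its integrals over the cross-sections $\langle u,v\rangle=1$ and $|v|=1$.

\begin{lem}\label{lem:move}
Let $u_1,\dots,u_q$ be a random orthonormal basis of $\F^q$. Suppose that $u_1$ has a positive continuous density, invariant under unit scalars. If $1\le a\le q$ and $a\equiv1 \pmod k$, then
\[
\cH(u_1)\le\cH(u_a|V_{a-1})+\frac qk\sum_{i}\Big(\cH(u_i|V_{i-1},V_{i+k})+\cH(u_{i+k}|V_{i-1},V_{i+k})\Big),
\]
where $i=1,1+k,\dots,a-k$. If $a=q$, the first term on the right can be omitted.
\end{lem}

\begin{proof}
Extend the density $\rho$ of $u_1$ with degree $-s$, where $s=\beta q$. For non-zero $v\perp V_{i-1}$ set
\begin{align}\label{eq:phi}
\varphi_i(v)=c_i\int_{V_{i-1}}\rho(v+y)\,dy ,
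\end{align}
with $c_i$ chosen so that the uniform density gives $\varphi_i=1$ on unit vectors. Then $\varphi_1=\rho$, and $\varphi_i$ has degree $-s+\beta(i-1)$.

By Fubini's theorem and \eqref{eq:section}, $\varphi_{i+k}(u_{i+k})=T_\lambda\varphi_i(u_{i+k})$. Here $\lambda=\beta(q-i-k)$, and the transform is taken on the unit sphere of $V_{i+k}\cap V_{i-1}^\perp$. Given $V_{i-1}$ and $V_{i+k}$, this sphere and the function $\varphi_i$ are fixed. Proposition \ref{prop:LZ} applies with $1/p=(q-i+1)/(k+1)\le q/k$, so \eqref{eq:dual} gives
\begin{multline*}
\E\log\varphi_i(u_i)-\E\log\varphi_{i+k}(u_{i+k})\\
\le\frac qk\Big(\cH(u_i|V_{i-1},V_{i+k})+\cH(u_{i+k}|V_{i-1},V_{i+k})\Big).
\end{multline*}
Sum over $i$ and note that $\E\log\varphi_1(u_1)=\cH(u_1)$. The mean of $\varphi_a$ over the unit sphere of $V_{a-1}^\perp$ is the integral of $\rho(v)\,dv$ over another cross-section, and so equals $1$. By (F4), $\E\log\varphi_a(u_a)\le\cH(u_a|V_{a-1})$. If $a=q$, then $\varphi_a(u_a)=1$. \qed
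\end{proof}

\begin{proof}[of Proposition \ref{prop:frame}]
We may assume $N>2k$. Put
\[
h_r=\cH(K_{[r,N]}/K_{[r+1,N]})=\cH(u_r|u_1,\dots,u_{r-1}).
\]
For $r\le N-2k$, let $a\in(N-2k,N-k]$ be congruent to $r$ modulo $k$. We claim that
\begin{align}\label{eq:line}
h_r\le C\,\frac Nk\big(h_a+E_r+E_{r+k}+\dots+E_{a-k}\big).
\end{align}
By the chain rule, $\cH(K)=\sum_{r\le N-2k}h_r+\cH(K_{I_*})$ and $\sum_ah_a\le\cH(K_{I_*})$. Each $h_a$ and each $E_i$ occurs in \eqref{eq:line} for at most $N/k$ values of $r$. So the claim implies the proposition.

Conditioning on $u_1,\dots,u_{r-1}$ leaves a space of the same kind and of rank $N-r+1$. It therefore suffices to treat $r=1$, where $a\ge k+1$. The coset $gU_{[i,i+k]}$ determines $V_{i-1}$, $V_{i+k}$ and $V_a$, so each summand in Lemma \ref{lem:move} is at most $E_i$, even after conditioning on $V_a$. Also $\cH(u_a|V_{a-1})\le h_a$. For cones, \eqref{eq:line} is thus Lemma \ref{lem:move} with $q=N$.

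For spaces of forms, condition on $V_a$ and apply the lemma with $q=a$ to the basis $u_1,\dots,u_a$ and to its reversal. This gives
\begin{align}\label{eq:levi}
\cH(u_1|V_a)+\cH(u_a|V_a)\le\frac{2N}{k}\big(E_1+E_{1+k}+\dots+E_{a-k}\big).
\end{align}

The values $B(v,v)$ span a real subspace of $\F$, of some dimension $b_0\le\beta$, and $v\mapsto B(v,v)$ is a submersion into it away from $0$. The measure $\delta(B(v,v))\,dv$ on the isotropic vectors is $K$-invariant and is homogeneous of degree $s=\beta n-2b_0$ under scalars. Extend the density $\rho$ of $u_1$ on $Q$ with degree $-s$. Let $W=(V_{a-1}+JV_{a-1})^\perp$, and define $\varphi_a$ by \eqref{eq:phi} on the isotropic vectors of $W$. We proceed in three moves.

First, all vectors of $V_a$ are isotropic. By \eqref{eq:section}, $\varphi_a(u_a)=T_{s-\beta a}\rho(u_a)$ on the unit sphere of $V_a$. The exponent $s-\beta a$ is a positive integer, and $s/(\beta a)\le n/a\le7$. Proposition \ref{prop:LZ} and \eqref{eq:dual} give
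\begin{align}\label{eq:move1}
h_1=\E\log\rho(u_1)\le\E\log\varphi_a(u_a)+7\big(\cH(u_1|V_a)+\cH(u_a|V_a)\big).
\end{align}

Second, $W$ has rank $N-a+1\in[k,2k]$. Let $T$ be the operator of Proposition \ref{prop:quadric} on its quadric, with $\lambda=\beta(a-1)\in[k,4N]$. Conditioning on $V_{a-1}$ gives
\begin{align}\label{eq:move2}
\E\log\varphi_a(u_a)\le\E\log T\varphi_a(u_a)+C\,\frac Nk\,h_a .
\end{align}

Third, fix $V_a$ and regard $T\varphi_a(u_a)$ as a function of the unit vector $u_a\in V_a$, with $V_{a-1}=V_a\cap u_a^\perp$. We show that its mean is $1$. Let $\rho_*$ be the density of the image of $\rho(v)\delta(B(v,v))\,dv$ under orthogonal projection onto $JV_a$. The fibre over $Ju_a$ consists of the vectors $v+y$ with $y\in V_{a-1}$, $v\in W$ and $B(u_a,v)=1$. On it, $B(v+y,v+y)=B(v,v)$. Hence
\[
\rho_*(Ju_a)=\mathrm{const}\int_{v\in W,\ B(u_a,v)=1}\varphi_a(v)\,\delta(B(v,v))\,dv=\mathrm{const}\cdot T\varphi_a(u_a).
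\]
The last equality is a change of cross-section as in \eqref{eq:section}: the function $\varphi_a(v)|B(u_a,v)|^\lambda$ has degree $-s+2\beta(a-1)$, which is opposite to the degree of $\delta(B(v,v))\,dv$ on $W$. Integrating $\rho_*$ over the unit sphere of $JV_a$ gives the integral of $\rho(v)\delta(B(v,v))\,dv$ over a cross-section, which is a constant multiple of $\int_Q\rho\,d\omega$. The constants do not depend on $\rho$, and the uniform density shows that the mean is $1$. By (F4),
\begin{align}\label{eq:move3}
\E\log T\varphi_a(u_a)\le\cH(u_a|V_a).
\end{align}
Combining \eqref{eq:levi}--\eqref{eq:move3} proves \eqref{eq:line}. \qed
\end{proof}

\section{Blocks of eigenvalues and the upper bound}

To use Proposition \ref{prop:frame}, we have to deal with the weights in \eqref{eq:grad}, which are exponentially small when a window contains a large gap. We will pay for such configurations with the radial part of the gradient. Put
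\[
k=\lceil\sigma^{-2}\rceil+n_0+10,\qquad L=k\sigma^2\in[1,\,1+12m\sigma^2],
\]
and write $X\lesssim Y$ for $X\le Ce^{CL}Y$. Replacing $f$ by $(f^2+\varepsilon)^{1/2}$, we may assume that $f$ is smooth, positive and constant outside a compact set. For each $x$, we use the notation of Section \ref{sec:frame} with $F=f(x,\cdot)^2$, and set
\[
\Gamma_\alpha(x)=\frac1{\sinh^2\alpha(x)}\int_K|D_\alpha f|^2dg .
\]

A \textbf{block} $I$ is either $I_*$, with group $A_I=K_{I_*}$, or one of the intervals $(jk,(j+2)k]\cap[1,N-k]$ with $0\le jk<N-2k$, with group $A_I=U_I$. Every window $[i,i+k]$ with $i\le N-2k$ lies in a block of the second kind, and every index lies in at most three blocks.

Let $\Theta_I$ be the set of positive roots of $A_I$, and let $y$ be the projection of $x$ onto their span. Thus, for $l\in I$, $y_l$ is $x_l$ minus the block mean if all roots in $\Theta_I$ are differences, and $y_l=x_l$ otherwise.

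\begin{lem}\label{lem:block}
There is $R=CL\ge1$ such that, for every block and every value of $x-y$, the conditional $\nu$-probability of $\max_{l\in I}|y_l|\le R$ is at least $1/2$.
\end{lem}

\begin{proof}
The conditional density is proportional to $e^{-|y|^2/2\sigma^2}w(y)\prod_{\alpha\in\Theta_I}\sinh^{m_\alpha}\alpha(y)$, where $w$ collects the other roots. Since $\Theta_I$ is generated by simple roots, its reflections permute the other positive roots. So $w$ is log-concave and invariant under these reflections, and therefore $\langle\nabla\log w,\alpha\rangle\le0$ on the chamber for $\alpha\in\Theta_I$.

Let $y^*$ be the mode. Choose $z>\max|y^*_l|$ so that the numbers $r_l=1/(z-|y_l^*|)$ have sum $k$. We claim that $z\le4+CL$, and may assume $z\ge1$. Put
\[
v_l=\frac1{z-y_l^*}-\frac1{z+y_l^*}.
\]
This is an odd increasing function of $y_l^*$, so $\alpha(v)\ge0$ for $\alpha\in\Theta_I$. The projection of $v$ onto the span of $\Theta_I$ is then a non-negative combination of these roots. Pairing it with the critical point equation, and using $\coth a\le1+1/a$, gives
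\begin{align}\label{eq:mode}
\frac{\langle v,y^*\rangle}{\sigma^2}\le\sum_{\alpha\in\Theta_I}m_\alpha\Big(\alpha(v)+\frac{\alpha(v)}{\alpha(y^*)}\Big).
\end{align}
The bracket is at most $r_i+r_j+2r_ir_j$ for the roots $x_i\pm x_j$, and at most $4r_i$ for the roots $x_i$ and $2x_i$. As $|I|\le2k$ and $n_0\le k$, the right side is at most $Ck^2$. On the other hand, $v_ly_l^*\ge zr_l-2$, so $\langle v,y^*\rangle\ge k(z-4)$. This proves the claim.

Integration by parts and strong convexity give $\E|y-y^*|^2\le|I|\sigma^2\le2L$. The lemma follows by Markov's inequality. \qed
\end{proof}

For a block $I$, define
\begin{gather*}
\delta_I^2=\sum_{l\in I}(|y_l|-R)_+^2,\qquad G_I(x)^2=\int_K(f-f_{A_I})^2dg,\\
\mathcal E_I=\int\Big(\int_K|\nabla_yf|^2dg+\sum_{\alpha\in\Theta_I}\Gamma_\alpha\Big)d\nu .
\end{gather*}
By \eqref{eq:grad}, $\sum_I\mathcal E_I\le3\int|\nabla f|^2d\mu$.

\begin{lem}\label{lem:hardy}
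If $A_I$ has $\CLS\le C\sigma^2$, then $\sigma^{-2}\int\delta_I^2G_I^2\,d\nu\lesssim\sigma^2\mathcal E_I$.
\end{lem}

\begin{proof}
We drop the index $I$. Given $x-y$, the function $\delta$ is at most the distance from $y$ to a set of probability at least $1/2$. By (F1), the conditional mean of $e^{\delta^2/4\sigma^2}$ is at most $2$. Applying (F4) and then (F1) to the conditional law, and integrating, we get
\[
\frac1{4\sigma^2}\int\delta^2G^2d\nu\le2\sigma^2\int|\nabla_yG|^2d\nu+\int G^2d\nu .
\]
Here $|\nabla_yG|^2\le\int_K|\nabla_yf|^2dg$. The part of the last integral where $\delta>4\sigma$ is at most a quarter of the left side. Where $\delta\le4\sigma$, all roots in $\Theta_I$ satisfy $\alpha(x)\le CL$, and the Poincar\'e inequality on $A_I$ gives $G^2\lesssim\sigma^2\sum_{\alpha\in\Theta_I}\Gamma_\alpha$. \qed
\end{proof}

\begin{lem}\label{lem:fibre}
Let $A'\subset A\subset A_I$ be closed connected subgroups. Let $\Phi$ be a set of positive roots such that the orthogonal complement of $\Lie(A')$ in $\Lie(A)$ lies in $\Lie(K_{\mathfrak a})\oplus\bigoplus_{\alpha\in\Phi}\mathfrak k_\alpha$. Suppose that $\alpha(x)\le\Delta$ for all $\alpha\in\Phi$, where $\Delta\ge1$.
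\begin{enumerate}
\item[(a)] If $A$ has $\CLS\le C\sigma^2$, then $\cH(A/A')\le Ce^{2\Delta}\sigma^2\sum_{\alpha\in\Phi}\Gamma_\alpha$.
\item[(b)] If $A/A'$ has dimension at most $Ck$ and diameter at most $C$, then $\cH(A/A')\le\sigma^2\sum_{\alpha\in\Phi}\Gamma_\alpha+Ck\Delta\,G_I^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\psi=((f^2)_{A'})^{1/2}$. Then $\cH(A/A')$ is the mean of $\Ent(\psi^2)$ over the fibres $gA/A'$. The complement of $\Lie(A')$ is invariant under $A'$. By the Cauchy--Schwarz inequality, the squared gradient of $\psi$ along the fibres therefore has mean at most
\[
\sum_{\alpha\in\Phi}\int_K|D_\alpha f|^2dg\le e^{2\Delta}\sum_{\alpha\in\Phi}\Gamma_\alpha .
\]
This proves (a).

For (b), let $P_s$ be the heat semigroup of $A/A'$, which has $\Ric\ge0$, and let $\int\phi^2=1$. The Fisher information decreases along the heat flow, so
\[
\Ent(\phi^2)\le4s\int|\nabla\phi|^2+\log\sup P_s(\phi^2).
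\]
The Li--Yau inequality \cite{LY86} states, in dimension $D$, that
\[
P_sh(\xi)\le P_{s+s'}h(\eta)\,(1+s'/s)^{D/2}e^{d(\xi,\eta)^2/4s'}\qquad(h\ge0).
\]
Take $s=e^{-2\Delta}/4k$ and $s'=1/k$, and average over $\eta$. This gives $\log\sup P_s(\phi^2)\le Ck\Delta$. Applying the result to the centred function and using Rothaus' lemma, we obtain on each fibre
\[
\Ent(\psi^2)\le k^{-1}e^{-2\Delta}\int|\nabla\psi|^2+Ck\Delta\Var(\psi).
\]
Finally, $f_{A_I}$ is constant on each coset of $A$, and $(\psi-f_{A_I})^2\le((f-f_{A_I})^2)_{A'}$. So the mean of $\Var(\psi)$ is at most $G_I^2$. \qed
\end{proof}

\begin{proof}[of the upper bound in Theorem \ref{thm:main}]
On $\mathfrak a$ we have $\Ric(v,v)=-\sum m_\alpha\alpha(v)^2\ge-C(N+m)|v|^2$, and the Hessian of $d(o,\cdot)^2/2$ is at least $1$. By (F1), there is an absolute $c_0\in(0,1/8]$ such that $\CLS\le2\sigma^2$ whenever $t\le c_0$ and $m\sigma^2\le8c_0$. In general, (F1) applied to $\nu$ gives
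\begin{align}\label{eq:split}
\Ent_\mu(f^2)\le2\sigma^2\int|\nabla f|^2d\mu+\int\cH(K)\,d\nu .
\end{align}
Three cases remain.

\emph{Case 1: $M$ is a cone or a space of forms, and $t>c_0$.} Every block has at least $c_0\sigma^{-2}$ elements, so (F2) gives the hypothesis of Lemma \ref{lem:hardy}. Call $l\in I$ an \textbf{outlier} if $|y_l|\ge R+1$. An outlier satisfies $|y_l|\le(R+1)(|y_l|-R)^2$, so
\begin{align}\label{eq:outliers}
\sum_{l\text{ outlier}}|y_l|\le(R+1)\,\delta_I^2 .
\end{align}

Consider a window $[i,i+k]$ in a block $I$ of the second kind. All its roots are at most $2\max(|y_i|,|y_{i+k}|)$. If neither endpoint is an outlier, we bound the two terms of $E_i$ by Lemma \ref{lem:fibre}(a) with $\Delta=2R+2$. Otherwise we use Lemma \ref{lem:fibre}(b), which applies by \eqref{eq:orbit}. For each term, $\Phi$ consists of the roots joining one endpoint to the rest of the window. As $i$ varies, each root and each endpoint is thus used at most twice. By \eqref{eq:outliers},
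\begin{align}\label{eq:blockbound}
\sum_{[i,i+k]\subset I}E_i\ \lesssim\ \sigma^2\sum_{\alpha\in\Theta_I}\Gamma_\alpha+\sigma^{-2}\delta_I^2G_I^2 .
\end{align}

We next show that $\cH(K_{I_*})$ is bounded by the right side of \eqref{eq:blockbound} with $I=I_*$. For fixed $x$, remove the outliers from $I_*$ one at a time, in decreasing order of $|y_l|$. By the chain rule, removing $l$ from the current set $S$ contributes $\cH(K_S/K_{S\setminus l})$. We bound this by Lemma \ref{lem:fibre}(b) with $\Delta=2|y_l|$.

Let $S_0$ be the set that remains. If $|S_0|\ge|I_*|/2$, we bound $\cH(K_{S_0})$ by Lemma \ref{lem:fibre}(a) with $\Delta=2R+2$. Otherwise we remove its elements as well, using (b) with $\Delta=2R+2$. They are then fewer than the outliers, so this at most doubles the error term, and $\cH(K_\emptyset)=0$. Each root is used once, and \eqref{eq:outliers} gives the desired bound.

We now integrate these bounds and apply Lemma \ref{lem:hardy}. As $N/k\le t$, Proposition \ref{prop:frame} gives
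\[
\int\cH(K)\,d\nu\lesssim(1+t)^2\sigma^2\sum_I\mathcal E_I\lesssim\sigma^2(1+t^2)\int|\nabla f|^2d\mu .
\]
With \eqref{eq:split}, this proves the upper bound in Case 1.

\emph{Case 2: $M$ is exceptional and $t>c_0$.} Put $n_0=0$. Then $\sigma^{-2}$, $k$ and the dimension, diameter and logarithmic Sobolev constant of $K$ are all bounded. Use one block containing all roots, with $y=x$, $A_I=K$ and $\delta_I=(|x|-R)_+$. By \eqref{eq:moment}, $\nu(|x|\le R)\ge1/2$ for $R=CL$, so the proof of Lemma \ref{lem:hardy} applies. Bound $\cH(K)$ by Lemma \ref{lem:fibre}(a) if $|x|\le R+1$, and by (b) with $\Delta=C|x|$ otherwise. This gives the right side of \eqref{eq:blockbound}, and hence $\CLS\lesssim\sigma^2$.

\emph{Case 3: $t\le c_0$ and $m\sigma^2>8c_0$.} Then $m>8$, so $B$ is a Hermitian form of signature $(N,N+n_0)$ and $m=\beta n_0$. We have $K=K'\times K''$, where $K''$ is the connected unitary group of $\F^{N+n_0}$. Let $\bar f^2$ be the average of $f^2$ over $K''$. As $K''$ is normal, left and right averages agree, and
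\[
\Ent_\mu(f^2)=\int\cH(K'')\,d\nu+\Ent_\mu(\bar f^2).
\]
The only block is $I_*=[1,N]$. The groups $K''\cap K_S$ have $\CLS\le C/n_0\le C\sigma^2$ for every $S$, and their successive quotients are spheres. The argument for $I_*$ in Case 1, with these groups in place of $K_S$, shows that the first term is $\lesssim\sigma^2\int|\nabla f|^2d\mu$.

For the second term, note that $K=K''U_{[1,N]}$. So $K''$-invariant functions have the same integrals under $\mu$ and under the image $\mu'$ of $\nu$ times Haar measure on $U_{[1,N]}$. The measure $\mu'$ lives on a totally geodesic cone of rank $N$ in $M$, which has $\Ric\ge-4N$. Its density there is proportional to $e^{-|x|^2/2\sigma^2-V(x)}$, where $V=-\sum m_\alpha\log\sinh\alpha$ is summed over the roots other than $x_i-x_j$, and $V=\infty$ unless all $x_i>0$.

The function $V$ is an increasing limit of smooth symmetric convex functions $V_j$. Each $V_j$ is geodesically convex on the cone: its Hessian is $\nabla^2V_j$ on $\mathfrak a$, and $\alpha(\nabla V_j)\coth\alpha(x)\ge0$ in the directions of a root $\alpha$. Since $t\le1/8$, (F1) and a passage to the limit show that $\mu'$ has $\CLS\le2\sigma^2$. Hence
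\[
\Ent_\mu(\bar f^2)\le4\sigma^2\int|\nabla\bar f|^2d\mu\le4\sigma^2\int|\nabla f|^2d\mu ,
\]
which completes the proof. \qed
\end{proof}

\section{The lower bound and consequences at large $N$}

\begin{proof}[of the lower bound in Theorem \ref{thm:main}]
Apply the Poincar\'e inequality to the normal coordinates at $o$, which are Lipschitz and have mean zero, and sum. With $\theta(a)=(a/\sinh a)^2$, this gives
\begin{align}\label{eq:test}
\CP\ge\frac{\E_\nu|x|^2}{N+\sum_\alpha m_\alpha\E_\nu\theta(\alpha(x))}.
\end{align}
The denominator is at most $\dim M$, so $\CP\ge\sigma^2$ by \eqref{eq:moment}.

Taking $v=\varrho$ in \eqref{eq:ibp} gives $\E_\nu\langle\varrho,x\rangle\ge\sigma^2|\varrho|^2$. Hence $\E_\nu|x|^2\ge\sigma^4|\varrho|^2\ge c\,\sigma^4N^3$, because consecutive coordinates of $\varrho$ differ by $2\beta$ in the classical families.

For the denominator, put $b_\alpha=\sigma^2\alpha(\varrho)$. Taking $v=x-\sigma^2\varrho$ in \eqref{eq:ibp} gives
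\begin{align}\label{eq:virial}
\sum_\alpha m_\alpha\E_\nu\big[(b_\alpha-\alpha(x))(\coth\alpha(x)-1)\big]=N-\sigma^{-2}\E_\nu|v|^2\le N .
\end{align}
For all $a,b>0$ we have
\begin{align}\label{eq:pointwise}
\theta(a)\le5(b-a)(\coth a-1)+Ce^{-\sqrt b}.
\end{align}
Indeed, if $b\ge4$ and $a\le\sqrt b$, then $\theta(a)/(\coth a-1)\le a+2a^2\le5(b-a)$. Otherwise $e^{-a}\le e^2e^{-\sqrt b}$, and we use $\theta(a)+5a(\coth a-1)\le Ce^{-a}$.

By \eqref{eq:virial} and \eqref{eq:pointwise}, the denominator in \eqref{eq:test} is at most $6N+C\sum m_\alpha e^{-\sqrt{b_\alpha}}$. A root of height $h$ has $b_\alpha\ge c\sigma^2h$, and there are at most $2N$ roots of each height. So the roots with $m_\alpha\le8$ contribute at most $CN\sum_{h\ge1}e^{-c\sigma\sqrt h}\le CN/\sigma^2$. Any remaining root is one of the $N$ roots $x_i$ and has $b_\alpha\ge\sigma^2m$. These contribute at most $Nme^{-\sigma\sqrt m}\le CN/\sigma^2$. Therefore
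\[
\CP\ge\frac{c\,\sigma^4N^3}{N(1+\sigma^{-2})}=\frac{c\,\sigma^2t^2}{1+\sigma^2}.
\]
Together with $\CP\ge\sigma^2$ and (F3), this proves the theorem. \qed
\end{proof}

\begin{ex}[Hyperbolic space]\label{ex:hyp}
Let $M$ be real hyperbolic space of dimension $m+1$, and let $r=d(o,\cdot)$. By \eqref{eq:ibp}, $\E r\ge m\sigma^2$. Herbst's argument applied to $\nu$ then gives $\E e^{-r}\le e^{-m\sigma^2+\sigma^2/2}\le e^{-m\sigma^2/2}$. The coordinates $z_i$ of the Poincar\'e ball have mean zero and satisfy $\sum z_i^2\ge1-4e^{-r}$ and $\sum|\nabla z_i|^2\le4(m+1)e^{-r}$. For $m\sigma^2\ge5$ it follows that
\[
\CLS\ge\CP\ge\frac{e^{m\sigma^2/2}}{8(m+1)}\ge c\,\sigma^2e^{m\sigma^2/4}.
\]
At fixed $\sigma$, the constant is thus exponential in the dimension of hyperbolic space. By Theorem \ref{thm:main}, it is only proportional to the dimension for the cones and the Siegel domain.
\end{ex}

\begin{proof}[of Corollary \ref{cor:main}]
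The second statement follows from Theorem \ref{thm:main} by Herbst's argument \cite{BGL14}. In the third, the middle expression is the entropy of $q\vol$ relative to $\mu$ and the last integral is the relative Fisher information, so this is the logarithmic Sobolev inequality itself.

For the first, let $P_s$ be the semigroup generated by $\Delta-\nabla(d(o,\cdot)^2/2\sigma^2)\cdot\nabla$, whose Bakry--\'Emery curvature is at least $-\kappa$ with $\kappa=C(N+m)$. The log-Harnack inequality \cite{Wa10} bounds the entropy of $P_s(o,\cdot)$ relative to $P_s(z,\cdot)$ by $(\kappa/2+1/(4s))\,d(o,z)^2$. Take $s=\sigma^2$ and average over $z\sim\mu$. By convexity and \eqref{eq:moment}, the entropy of $P_{\sigma^2}(o,\cdot)$ relative to $\mu$ is at most $C(s_0)(\dim M)^3$. From then on it decays exponentially at rate at least $2/\CLS$, and Pinsker's inequality gives the claim. \qed
\end{proof}

In the large $N$ limit with $m\sigma^2$ bounded, $N\CLS$ stays between two constant multiples of $t(1+t^2)$. An observable that is $N^{-1/2}$-Lipschitz therefore deviates from its mean by a fixed amount with probability exponentially small in $N^2$, at every $t$ and whether or not it depends on the eigenvectors. We do not know whether $N\CLS$ converges, or whether its limit can be expressed through the master field of \cite{HSM21a}. The exact order of $\CLS$ when $m\sigma^2\to\infty$ is also not determined here.

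\end{document}
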